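# On the Number of Restarts Proximal Gradient Descent Needs for Exact $\ell^0$ Sparse Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

With a small step size, proximal gradient descent (PGD) for $\ell^0$ sparse approximation never leaves the support of its initialization. We ask how many initializations are needed before PGD returns a global minimizer, and when this number is independent of the size of the dictionary. Let $K$ bound the optimal objective value in units of the penalty. If the restricted isometry constant $\delta_{2K}$ is at most a constant below $1/2$, then $2^{O(K)}$ randomly sampled initializations suffice, whatever the signal. The constant $1/2$ is sharp. Above it, even approximating a global minimizer to a fixed relative error below one is W[1]-hard, and requires time $n^{\Omega(K)}$ for $n$ atoms under the Exponential Time Hypothesis. We find the corresponding threshold for sparse eigenvalues of every order. For large sparse condition number $\kappa$, we also show that $((1+o(1))\kappa/(e\ln\kappa))^K$ restarts suffice to visit any given global minimizer with constant probability, and that this base is optimal, including the constant $1/e$.

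## 1. Introduction

Given a signal $x\in\mathbb R^d$, a dictionary $D\in\mathbb R^{d\times n}$ and a penalty $\lambda>0$, the $\ell^0$ sparse approximation problem is

$$\min_{z\in\mathbb R^n}L(z)=\|x-Dz\|^2+\lambda\|z\|_0. \tag{1}$$

Yang et al. (2017) bound the distance between the output of PGD and a global minimizer $z^*$ of (1), under assumptions weaker than the Restricted Isometry Property (RIP). For their step sizes the support of the iterates can only shrink, so a single atom missing from the initialization prevents exact recovery of $z^*$. This raises a question. *How many initializations does it take to make the distance zero, and under which assumptions is that number independent of $n$ and $d$?*

Problem (1) is NP-hard (Natarajan, 1995). For general dictionaries, searching all supports of size $k$ is essentially optimal under fine-grained conjectures (Gupte and Vaikuntanathan, 2021). Exact polynomial-time algorithms are known under combinatorial restrictions on the dictionary (Das and Kempe, 2008; Del Pia et al., 2020). Integer programming and safe screening are exact and often fast (Bertsimas et al., 2016; Atamtürk and Gómez, 2020), but come without a comparable worst-case bound.

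The standard guarantees under eigenvalue assumptions are approximate. Convex relaxation recovers a $k$-sparse vector up to the noise level when $\delta_{2k}<1/\sqrt2$ (Cai and Zhang, 2014). Hard thresholding matches the best $k$-sparse fit using $O(\kappa^2k)$ or $O(\kappa k)$ atoms (Jain et al., 2014; Axiotis and Sviridenko, 2022), and the latter power of $\kappa$ is conditionally optimal in polynomial time (Lin et al., 2026). The closest result we know is that of Kelner et al. (2023, Appendix E). They prove fixed-parameter tractability in the sparsity and the condition number of the full covariance matrix, for a statistical prediction problem rather than for exact minimization.

We obtain exact minimizers from sparse eigenvalue bounds alone. Suppose that $L(z^*)\le\lambda K$, and let $\kappa$ bound the ratio of the upper sparse eigenvalue of order $s$ to the lower sparse eigenvalue of order $K$. The answer depends on how $K$ compares with

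$$K_0=\frac{s}{\kappa-1}.$$

If $K<K_0$, one randomized initialization costing $O(Knd)$ operations succeeds with probability at least $(1+\kappa/\gamma)^{-K}$, where $\gamma=1-K/K_0$ (Theorem 1). If $K-K_0$ is unbounded, no fixed-parameter algorithm achieves any fixed relative error below one, unless FPT = W[1] (Theorem 2). For RIP of order $2K$, the threshold is $\delta_{2K}=1/2$. We then reduce the base of the exponential to $(1+o(1))\kappa/(e\ln\kappa)$ and give lower bounds for it (Theorems 3 and 4).

Our sampler is a randomized matching pursuit, an idea that Elad and Yavneh (2009) used with other weights for denoising. Restarting a sampler whose success probability depends only on a parameter is familiar from $D^2$-sampling for clustering (Arthur and Vassilvitskii, 2007; Jaiswal et al., 2014).

### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $D_j$ for the $j$-th atom, and $a_+=\max\{a,0\}$. A set used as a subscript selects entries or columns. The least-squares fit of $x$ supported in a set $R$ is $z^R$. Its residual and normalized squared correlations are

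$$r_R=x-Dz^R,\qquad c_j(R)=\frac{\langle D_j,r_R\rangle^2}{\|r_R\|^2}.$$

The sparse eigenvalues $\kappa_-(s)$ and $\kappa_+(s)$ are the minimum and maximum of $\|Du\|^2$ over unit vectors with $\|u\|_0\le s$. The RIP constant is $\delta_s=\max\{\kappa_+(s)-1,\,1-\kappa_-(s)\}$. For real $\rho\ge0$ we put $\binom{t+\rho}{t}=\prod_{i=1}^t(i+\rho)/i$. In running times, $N$ is the input length and $f$ is a computable function. ETH is the Exponential Time Hypothesis.

## 2. Proximal Gradient Descent with Sampled Initialization

This section describes the sampler, bounds its success probability, and shows that the condition it needs is sharp.

**Definition 1** (*Instance class*). For integers $K\ge2$ and $s\ge1$ and a real $\kappa>1$, the class $\mathcal C(K,s,\kappa)$ consists of the instances of (1) with

$$L(z^*)\le\lambda K,\qquad \kappa_+(s)\le1,\qquad \kappa_-(K)\ge1/\kappa.$$

Rescaling $D$ changes neither the optimal value nor the optimal supports, so only the ratio of the two eigenvalues matters. Under the normalization $\|x\|\le1$ of Yang et al., any integer $K\ge\max\{2,1/\lambda\}$ satisfies the first condition. Every global minimizer has at most $K$ nonzero entries and is the least-squares fit on its support.

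### 2.1 Algorithm

A PGD step of size $\eta\in(0,1)$ is

$$z\leftarrow h_{\sqrt{\lambda\eta}}\big(z+\eta D^\top(x-Dz)\big), \tag{2}$$

where $h_\theta$ sets to zero the entries of magnitude less than $\theta$. It is well known that global minimizers are fixed points of (2). Indeed, since $\|D_j\|\le1$, optimality in each coordinate gives $|z^*_j|\ge\sqrt\lambda$ on the support and $|\langle D_j,x-Dz^*\rangle|\le\sqrt\lambda$ off it.

The initialization therefore does the combinatorial work. It draws atoms according to the weights

$$p_j(R)=\Big(c_j(R)-\frac1{\kappa K_0}\Big)_+. \tag{3}$$

The subtraction is essential because $\sum_jc_j(R)$ can grow linearly with $n$.

> **Algorithm 1. PGD with sampled initialization**
>
> **Input:** an instance, the parameters $K,s,\kappa$, and a start set $R_0$ (empty by default).
>
> 1. Set $R=R_0$.
> 2. While $|R|<K$, $r_R\ne0$ and $\sum_jp_j(R)>0$, add to $R$ an atom $j$ drawn with probability proportional to $p_j(R)$.
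> 3. Among the sets visited, including $R_0$, choose one that minimizes $\|r_R\|^2+\lambda|R|$.
>
> **Output:** the result of PGD started at the least-squares fit on that set.

With incremental orthogonalization, steps 1–3 take $O(Knd)$ operations. If the sampler visits an optimal support, the output is a global minimizer.

### 2.2 Theoretical Analysis

Lemma 1 bounds the total sampling weight. Lemma 2 shows that the missing atoms of an optimal support carry a definite share of it, and Lemma 3 combines the two along a run. All three concern instances in $\mathcal C(K,s,\kappa)$.

**Lemma 1** (*The total weight is bounded*). If $r_R\ne0$, then $\sum_{j=1}^np_j(R)\le1$.

Fix a global minimizer $z^*$ with support $S$. Write $r^*=x-Dz^*$ and $\rho=\|r^*\|^2/\lambda$, so that $|S|+\rho\le K$. The next two lemmas hold for each of the following choices of positive numbers $(w_j)_{j\in S}$:

$$w_j=\kappa\ \text{ for all }j\in S,\qquad\text{or}\qquad w_j=(z^*_j)^2/\lambda\ \text{ for all }j\in S. \tag{4}$$

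**Lemma 2** (*The missing atoms carry weight*). Let $R\subsetneq S$, $T=S\setminus R$ and $t=|T|$. If $t+\rho<K_0$, then $r_R\ne0$ and

$$\sum_{j\in T}w_j\,p_j(R)\ge\frac{t}{t+\rho}\Big(1-\frac{t+\rho}{K_0}\Big).$$

**Lemma 3** (*Probability of visiting an optimal support*). Let $R_0\subseteq S$ and $t=|S\setminus R_0|$, and suppose that $0<\gamma\le1-(t+\rho)/K_0$. Started at $R_0$, Algorithm 1 visits $S$ with probability at least

$$\gamma^t\binom{t+\rho}{t}^{-1}\prod_{j\in S\setminus R_0}w_j^{-1}.$$

**Theorem 1** (*Restarts reach the global minimum*). Consider an instance in $\mathcal C(K,s,\kappa)$.

(a) Suppose that $K<K_0$, and let $\gamma=1-K/K_0$. One run of Algorithm 1 visits any given optimal support with probability at least $(1+\kappa/\gamma)^{-K}$. Moreover, there are at most $(1+\kappa/\gamma)^K$ global minimizers.

(b) In general, let $h$ be the least nonnegative integer with $K-h<K_0$, and let $\gamma=1-(K-h)/K_0$. A deterministic algorithm lists all global minimizers after computing the fits and weights of at most

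$$(K+1)\,(2+2\kappa/\gamma)^K\,(n+1)^h$$

sets.

Our lower bounds all use one family of instances.

**Definition 2** (*Star instance*). Given integers $m,P\ge1$ and a real $\omega>0$, take orthonormal vectors $f_1,\dots,f_m,a_1,\dots,a_{mP}$. Divide $\{1,\dots,mP\}$ into $m$ blocks of size $P$. Put $x=\sum_if_i$ and

$$D_j=a_j+f_i/\sqrt\omega\qquad\text{for }j\text{ in block }i.$$

For $1\le t\le P$, a set is *$t$-balanced* if it has exactly $t$ atoms in each block. We also write, for $t\ge1$,

$$g_t=\frac{\omega}{(\omega+t-1)(\omega+t)},\qquad \zeta_t=\frac{\sqrt\omega}{\omega+t}.$$

**Lemma 4** (*Ties, and how to break them*).

(a) A star instance has $\kappa_-(s)\ge1$ and $\kappa_+(s)\le1+\min\{s,P\}/\omega$ for every $s$. If $\lambda=g_t$, every $t$-balanced set is an optimal support, and $L(z^*)/\lambda=m(\omega+2t-1)$.

(b) Let $g_{t+1}<\lambda<g_t$, and let $c>0$ be below an explicit constant depending only on $m,t,\omega,\lambda$. Given a symmetric integer matrix $W$, put $\xi=c/(1+\|W\|_F^2)$ and add $\xi\sum_lW_{lj}a_l$ to each atom $D_j$. Then the support of every global minimizer is $t$-balanced and minimizes $\mathbf 1_S^\top W\mathbf 1_S$ among $t$-balanced sets $S$. Its nonzero coefficients lie in $[\zeta_t/2,2\zeta_t]$. The perturbation changes $D$ by at most $c$ in norm and the optimal value by at most $21mc$.

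**Theorem 2** (*The threshold is sharp*).

(a) If $K\ge K_0+1$, put $t=\lfloor(K-K_0+1)/2\rfloor$. For every $n\ge t$, some instance in $\mathcal C(K,s,\kappa)$ with $n$ atoms has at least $\binom nt$ global minimizers.

(b) Fix rationals $\kappa>1$ and $\varepsilon\in(0,1)$, and a computable function $s=s(K)$. Consider the task of finding, for a rational instance in $\mathcal C(K,s,\kappa)$, a vector $y$ such that

$$\|y-z^*\|\le(1-\varepsilon)\|z^*\|\quad\text{for some global minimizer }z^*. \tag{5}$$

If $K-K_0$ is unbounded above, the task cannot be solved in time $f(K)N^{O(1)}$ unless FPT = W[1]. If $K-K_0=\Omega(K)$, it cannot be solved in time $f(K)N^{o(K)}$ unless ETH fails.

Both parts hold even for dictionaries with $D^\top D\succeq I/\kappa$.

Thus, if FPT $\ne$ W[1], exact minimization is fixed-parameter tractable precisely when $K-s(K)/(\kappa-1)$ is bounded above. Otherwise no fixed-parameter algorithm improves by a constant factor on the distance achieved by $y=0$.

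### Assumptions for Our Analysis

We assume no noise model and no lower bound on the coefficients or on the gap to the second-best support. The dictionary may be arbitrarily overcomplete. The ratio $\kappa$ may be large, provided that $s>(\kappa-1)K$. In terms of RIP, the two theorems give the following.

**Corollary 1** (*The sharp RIP constant*). Fix rationals $\sigma\ge1$ and $\delta\in(0,1)$. Consider instances with $L(z^*)\le\lambda K$ and $\delta_{\lceil\sigma K\rceil}\le\delta$.

- If $\delta<\sigma/(\sigma+2)$, a global minimizer can be found with probability $0.99$ in $2^{O(K)}nd$ operations.
- If $\delta=\sigma/(\sigma+2)$, a global minimizer can be found in time $f(K)N^{O(1)}$.
- If $\delta>\sigma/(\sigma+2)$, both lower bounds of Theorem 2(b) hold.

In particular, the thresholds at orders $K$ and $2K$ are $1/3$ and $1/2$.

**Remark 1.** If $x=Dz^\natural+v$ with $z^\natural$ being $k$-sparse, then $L(z^*)/\lambda\le k+\|v\|^2/\lambda$. Take a normalized Gaussian dictionary with $d=Ck\log n$ rows, and suppose that $\|v\|^2\le d\tau^2$ and $\lambda\ge C\tau^2\log n$. Then $K=2k$ is valid, and for large $C$ we have $\delta_{2K}\le0.4$ with high probability (Baraniuk et al., 2008). So in the usual compressive sensing regime, (1) is solved exactly in $2^{O(k)}nd$ operations, even when $v$ is adversarial. This is polynomial for $k=O(\log n)$.

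**Remark 2.** Theorem 1 applies even when PGD has very many fixed points. Suppose that $K<K_0<\kappa K$. Take the star instance with $m=1$, $\omega=K_0$ and $\lambda=1/K$, and divide $D$ by $\sqrt\kappa$. A fit on $t$ atoms has squared coefficients $\kappa\omega/(\omega+t)^2$. Its residual has squared inner product at most $1/(\kappa\omega)<\lambda$ with each other atom. Hence every set of at most $\sqrt{\kappa KK_0}-K_0$ atoms supports a fixed point of (2), although the global minimizer, which is zero here, is unique.

## 3. Accelerated Sampling by a Pilot Estimate

For large $s$, the base in Theorem 1(a) approaches $1+\kappa$. The second choice in (4) shows that the costly atoms are those with large coefficients. A rough estimate of $z^*$ can locate those atoms in advance, and this turns out to give the optimal base.

In this section $s=\lceil\kappa^2K\rceil$. We write $\mathcal C^+(K,\kappa)$ for the instances in $\mathcal C(K,s,\kappa)$ that also satisfy $\kappa_-(s)\ge1/\kappa$. We assume that $\kappa$ exceeds a sufficiently large absolute constant. All $o(1)$ terms refer to $\kappa\to\infty$ and are uniform in $K$, $n$ and $d$.

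### 3.1 Algorithm

The pilot estimate comes from orthogonal matching pursuit, with occasional pruning as in Needell and Tropp (2009). Define

$$\epsilon=\kappa^{-1/4},\qquad \mathcal H(u)=-u\ln u-(1-u)\ln(1-u),\qquad B=\max_{0\le u\le1}u\,\kappa^{1-u}e^{2\mathcal H(u)}.$$

> **Algorithm 2. PGD with sampled initialization and a pilot estimate**
>
> **Input:** an instance in $\mathcal C^+(K,\kappa)$ and the parameters $K,\kappa$.
>
> 1. Set $A=\emptyset$. Repeat the following until $\|r_A\|\le\epsilon\sqrt{\lambda K}$ or $\max_jc_j(A)\le\epsilon/(\kappa K)$.
>    - If $|A|<s-K$, add an atom that maximizes $c_j(A)$.
>    - Otherwise, replace $A$ by the indices of the $K$ entries of $z^A$ of largest magnitude.
> 2. Put $H=\{j:(z^A_j)^2>\epsilon^2\kappa\lambda\}$.
> 3. Form $R_0$ by including each element of $H$ independently with probability $1/(1+B)$. If $|R_0|>K$, replace it by $\emptyset$.
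>
> **Output:** the result of Algorithm 1 started at $R_0$.

Steps 1 and 2 are deterministic and are shared by all restarts.

### 3.2 Theoretical Analysis

**Lemma 5** (*The pilot estimate captures the large coefficients*). Step 1 ends after $O(s\log(2+\kappa\|x\|^2/\lambda))$ least-squares fits. The set $H$ has at most $5\sqrt\kappa\,K$ elements. Every global minimizer $z^*$, with support $S$ and $\rho=\|x-Dz^*\|^2/\lambda$, satisfies

$$\|z^*_{S\setminus H}\|^2\le\kappa\lambda(\rho+8\epsilon K).$$

**Theorem 3** (*The optimal base*). On every instance in $\mathcal C^+(K,\kappa)$, one run of Algorithm 2 visits any given optimal support with probability at least

$$\Big((1+o(1))\frac{\kappa}{e\ln\kappa}\Big)^{-K}.$$

Conversely, let $P=\lfloor(\kappa-1)/\ln\kappa\rfloor$. Some instance in $\mathcal C^+(K,\kappa)$ has at least $P^{-1}(P/e)^K$ global minimizers.

A run visits at most $K+1$ sets. So if $M(K,\kappa)$ is the largest number of global minimizers of an instance in $\mathcal C^+(K,\kappa)$, the upper and lower limits of $M(K,\kappa)^{1/K}$ as $K\to\infty$ are both $(1+o(1))\kappa/(e\ln\kappa)$. Restarting Algorithm 2 therefore lists all global minimizers at the asymptotically optimal exponential rate.

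For generic data the global minimizer is unique (Nikolova, 2013), so one might hope to find a single minimizer much faster. A standard hypothesis rules this out. The *Min-Weight Clique Hypothesis* (see Abboud et al., 2014) concerns $P$-vertex graphs with integer edge weights of $O(m\log P)$ bits. It states that for no $m\ge3$ and $\varepsilon>0$ can a randomized algorithm find a minimum-weight $m$-clique in time $O(P^{m-\varepsilon})$. Gupte and Vaikuntanathan (2021) used this problem to prove hardness for unrestricted dictionaries.

**Theorem 4** (*Finding one minimizer is nearly as hard*). Assume the Min-Weight Clique Hypothesis, and let $\varepsilon\in(0,1)$. No algorithm finds a global minimizer for all rational instances in $\mathcal C^+(K,\kappa)$ in time $f(K)\,\kappa^{(1-\varepsilon)K}N^{O(1)}$.

## 4. Conclusions

The gap between PGD and the global minimum of (1) can be closed by a number of restarts that is independent of the dictionary size whenever $s>(\kappa-1)K$. This threshold is sharp, and for RIP of order $2K$ it equals $1/2$. For sparse eigenvalues of order $\kappa^2K$ and large $\kappa$, the optimal base for listing all minimizers is $(1+o(1))\kappa/(e\ln\kappa)$.

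Two questions remain. Beyond the threshold, our bounds on the number of minimizers have exponents of about $(K-K_0)/2$ and $K-K_0$. Also, our hardness results concern locating a minimizer and do not exclude good approximations of the optimal value.

## 5. Proofs

### 5.1 Proof of Lemma 1

The argument is a weighted form of the second-moment count behind the bound of Johnson (1962). Put

$$\nu=\frac1{\kappa K_0}=\frac{1-1/\kappa}{s},\qquad y=\frac{r_R}{\|r_R\|},\qquad \beta_j=\langle D_j,y\rangle.$$

Let $J=\{j:\beta_j^2>\nu\}$, $q=|J|$ and $C=\sum_{j\in J}\beta_j^2$. The total weight is $C-q\nu$. If $q\le s$, then $C=\|D_J^\top y\|^2\le1$ and we are done.

Suppose that $q>s$. Let $v_j=\beta_jD_j$ for $j\in J$, and let $\bar v$ be the mean of these vectors. For a uniformly random $s$-element subset $I\subset J$, the variance formula for sampling without replacement gives

$$\mathbb E\Big\|\sum_{j\in I}v_j\Big\|^2=s^2\|\bar v\|^2+\frac{s(q-s)}{q^2(q-1)}\sum_{\{i,j\}\subset J}\|v_i-v_j\|^2.$$

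The left side is at most $sC/q$, because $\kappa_+(s)\le1$. On the right, $\|\bar v\|\ge\langle\bar v,y\rangle=C/q$. Since $\kappa_-(2)\ge1/\kappa$, we have $\|v_i-v_j\|^2\ge(\beta_i^2+\beta_j^2)/\kappa$ for $i\ne j$, so the last sum is at least $(q-1)C/\kappa$. Therefore

$$\frac{sC}{q}\ge\frac{s^2C^2}{q^2}+\frac{s(q-s)C}{\kappa q^2}.$$

Multiplying by $q^2/(s^2C)$ and rearranging gives $C-q\nu\le1/\kappa\le1$. ∎

### 5.2 Proof of Lemma 2

Write $r=r_R$ and $u=z^*-z^R$, and define $\Delta=\|Du\|^2/\lambda$. The vector $u$ is supported in $S$ and satisfies $u_T=z^*_T$. We have $r=r^*+Du$, and $r^*$ is orthogonal to the atoms in $S$. Hence $\|r\|^2=\lambda(\rho+\Delta)$.

The inequality $L(z^*)\le L(z^R)\le\|r\|^2+\lambda|R|$ gives $\Delta\ge t$. In particular $r\ne0$, and

$$\frac{\Delta}{\Delta+\rho}\ge\frac t{t+\rho}. \tag{6}$$

Since $r$ is orthogonal to the atoms in $R$, and since $\kappa_-(K)\ge1/\kappa$,

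$$\sum_{j\in T}z^*_j\langle D_j,r\rangle=\langle Du,r\rangle=\lambda\Delta,\qquad \|z^*_T\|^2\le\|u\|^2\le\kappa\lambda\Delta. \tag{7}$$

Applying the Cauchy–Schwarz inequality to (7) in two ways gives

$$\sum_{j\in T}\kappa\,c_j(R)\ge\frac{\Delta}{\Delta+\rho},\qquad \sum_{j\in T}\frac{(z^*_j)^2}{\lambda}\,c_j(R)\ge\frac{\Delta^2}{t(\Delta+\rho)}. \tag{8}$$

The first of these is the standard estimate in analyses of greedy selection (Natarajan, 1995; Das and Kempe, 2011).

Now use $p_j(R)\ge c_j(R)-1/(\kappa K_0)$. For $w_j=\kappa$, (6) and (8) give

$$\sum_{j\in T}w_jp_j(R)\ge\frac t{t+\rho}-\frac t{K_0}.$$

For $w_j=(z^*_j)^2/\lambda$, (6)–(8) give

$$\sum_{j\in T}w_jp_j(R)\ge\frac{\Delta^2}{t(\Delta+\rho)}-\frac{\Delta}{K_0}\ge\Delta\Big(\frac1{t+\rho}-\frac1{K_0}\Big)\ge\frac t{t+\rho}-\frac t{K_0}.$$

The last step uses $\Delta\ge t$ and $t+\rho<K_0$. ∎

### 5.3 Proof of Lemma 3

We use induction on $t$. The case $t=0$ is trivial.

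For $t\ge1$, put $T=S\setminus R_0$. We have $|R_0|<K$, so by Lemma 2 the sampler does not stop at $R_0$. By Lemma 1 it draws atom $j$ with probability at least $p_j(R_0)$. The hypothesis on $\gamma$ remains true when $t$ decreases. So the probability of visiting $S$ is at least

$$\gamma^{t-1}\binom{t-1+\rho}{t-1}^{-1}\Big(\prod_{i\in T}w_i^{-1}\Big)\sum_{j\in T}w_jp_j(R_0).$$

By Lemma 2 the last sum is at least $\gamma t/(t+\rho)$, which completes the induction. ∎

### 5.4 Proof of Theorem 1

(a) Let $S$ be an optimal support of size $k$. Apply Lemma 3 with $R_0=\emptyset$ and $w_j=\kappa$. Since $k+\rho\le K$, the sampler visits $S$ with probability at least

$$\Big[\binom Kk(\kappa/\gamma)^k\Big]^{-1}\ge(1+\kappa/\gamma)^{-K}.$$

A run visits at most one set of size $k$. So there are at most $\binom Kk(\kappa/\gamma)^k$ optimal supports of that size, and summing over $k$ gives the count.

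(b) Put $\pi=(1+\kappa/\gamma)^{-K}$. For each of the at most $(n+1)^h$ sets $R_0$ with $|R_0|\le h$, proceed as follows. Give $R_0$ mass one, and process sets in order of size. A set is *retained* if its total mass is at least $2^{-K}\pi$. A retained set passes its mass to its one-atom extensions according to the transition probabilities of Algorithm 1, and other sets pass on nothing. At most $2^K/\pi$ sets of each size are retained, which gives the stated number of fits. We output the best fits found.

It remains to show that every optimal support $S$ is retained. If $|S|\le h$, then $S$ is itself a start set. Otherwise choose $R_0\subset S$ of size $h$, and put $t=|S|-h$. Then $t+\rho\le K-h$, so as in (a) the sampler visits $S$ with probability at least $\pi$.

Suppose that $S$ is not retained. Every trajectory that visits $S$ then has a first unretained set, which is a subset of $S$. The probability that a given unretained set is the first one on the trajectory equals its mass, which is less than $2^{-K}\pi$. There are at most $2^K$ subsets of $S$, so $S$ is visited with probability less than $\pi$. This is a contradiction. ∎

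### 5.5 Proof of Lemma 4

(a) The blocks are mutually orthogonal, and each has Gram matrix $I+\mathbf 1\mathbf 1^\top/\omega$. This gives the eigenvalue bounds.

The fit of $f_i$ by $t$ atoms of its block has all coefficients equal to $\zeta_t$ and squared residual $\omega/(\omega+t)$. The $t$-th atom therefore lowers the squared residual by $g_t$, which is strictly decreasing in $t$. For $\lambda=g_t$, using $t$ atoms in each block is optimal, and each block contributes $\lambda(\omega+t-1)+\lambda t$ to the objective.

(b) Let $\Phi(S)=\|r_S\|^2+\lambda|S|$ for the unperturbed instance, and let $\Phi'(S)$ be the same quantity after the perturbation. The minimizers of $\Phi$ are exactly the $t$-balanced sets. Every other set is worse by at least $\Gamma=\min\{g_t-\lambda,\lambda-g_{t+1}\}$. We require

$$c<\min\Big\{\frac16,\ \frac{\Gamma}{42m},\ \frac{\zeta_t^2}{19m},\ \frac{\zeta_t}{12\sqrt m}\Big\}.$$

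The perturbation has norm $\alpha=\xi\|W\|$, which satisfies $\alpha\le c$ and $\alpha^2\le c\xi$. It leaves $b=D^\top x$ unchanged and adds $2\xi W+\xi^2W^2$ to $D^\top D$.

Fix $S$. Let $G$ and $M$ be the principal submatrices on $S$ of $D^\top D$ and of this added matrix. Then $G\succeq I$, $\|M\|\le3\alpha$ and $\|(G+M)^{-1}\|\le2$. The unperturbed fit $u=G^{-1}b_S$ has $\|u\|^2\le\|x\|^2=m$. The resolvent identity gives

$$\Phi'(S)=\Phi(S)+u^\top Mu-u^\top M(G+M)^{-1}Mu,$$

and hence

$$\big|\Phi'(S)-\Phi(S)-2\xi\,u^\top W_{SS}\,u\big|\le19m\alpha^2\le19mc\,\xi. \tag{9}$$

It follows that $|\Phi'(S)-\Phi(S)|\le21mc<\Gamma/2$, so every minimizer of $\Phi'$ is $t$-balanced.

On a $t$-balanced set, the linear term in (9) is $2\xi\zeta_t^2\,\mathbf 1_S^\top W\mathbf 1_S$, and the error is less than $\xi\zeta_t^2$. Since $\mathbf 1_S^\top W\mathbf 1_S$ is an integer, every minimizer of $\Phi'$ minimizes it among $t$-balanced sets. Finally, the perturbed fit differs from $u$ by $\|(G+M)^{-1}Mu\|\le6c\sqrt m\le\zeta_t/2$. ∎

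### 5.6 Proof of Theorem 2

(a) Take the star instance with $m=1$, $P=n$, $\omega=K_0$ and $\lambda=g_t$, and divide $D$ by $\sqrt\kappa$. We have $1+s/\omega=\kappa$ and $\omega+2t-1\le K$, so Lemma 4(a) gives the claim.

(b) We reduce from $t$-Clique. This problem is W[1]-hard (Downey and Fellows, 1995), and under ETH it has no $f(t)P^{o(t)}$-time algorithm on $P$-vertex graphs (Chen et al., 2006). We may assume that $P\ge t$.

Given $t$, find the least $K$ with $K-K_0\ge2t$. If $K-K_0=\Omega(K)$, then $K=O(t)$. Choose a rational square $\omega\in(K_0,K_0+1/2)$, and form the star instance with $m=1$ and one atom for each vertex. Choose a rational $\lambda\in(g_{t+1},g_t)$ so close to $g_t$ that

$$L(z^*)/\lambda<\omega+2t-\tfrac12<K.$$

We also have $1+s/\omega<\kappa$. The slack in both inequalities depends only on $t$.

Apply Lemma 4(b), with $W$ equal to minus the adjacency matrix and with a small rational $c$ depending only on $t$. After a rational rescaling of $D$, the instance lies in $\mathcal C(K,s,\kappa)$ and satisfies $D^\top D\succeq I/\kappa$. Rescaling preserves (5), so we continue in the original scale.

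Let $y$ satisfy (5), and put $Y=\{j:|y_j|\ge\varepsilon\zeta_t/2\}$. Since $\|y\|\le2\|z^*\|\le4\zeta_t\sqrt t$, we have $|Y|\le64t/\varepsilon^2$. The set $Y$ meets the support of $z^*$. Otherwise $|y_j|<\varepsilon z^*_j$ on that whole support, which contradicts (5).

If the graph has a $t$-clique, then by Lemma 4(b) the support of $z^*$ is a $t$-clique, so some vertex of $Y$ belongs to one. We therefore search recursively for a $(t-1)$-clique in the neighborhood of each vertex of $Y$. This decides $t$-Clique with at most $t(64t/\varepsilon^2)^t$ calls to the assumed algorithm, and both lower bounds follow. ∎

### 5.7 Proof of Corollary 1

Put $s=\lceil\sigma K\rceil\ge K$ and $\kappa=(1+\delta)/(1-\delta)$. Dividing $D$ by $\sqrt{1+\delta}$ gives an instance in $\mathcal C(K,s,\kappa)$, with

$$K_0=\frac{s(1-\delta)}{2\delta}.$$

If $\delta<\sigma/(\sigma+2)$, then $1-K/K_0$ is bounded below by a positive constant, and Theorem 1(a) applies. At equality $K_0\ge K$, and Theorem 1(b) applies with $h\le1$.

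If $\delta>\sigma/(\sigma+2)$, then $K-K_0=\Omega(K)$. The instances in Section 5.6 have $\kappa_+(s)/\kappa_-(s)<\kappa$, so a rational rescaling makes $\delta_s\le\delta$. ∎

### 5.8 Proof of Lemma 5

Fix a global minimizer $z^*$. Throughout step 1 the vector $u=z^*-z^A$ is $s$-sparse, and $Du=r_A-r^*$. Hence $\|u\|\le\sqrt\kappa\,\|Du\|$. Recall also that $\|r^*\|\le\sqrt{\lambda K}$.

*Termination.* Since $\|D_j\|\le1$, each addition multiplies $\|r_A\|^2$ by at most $1-\epsilon/(\kappa K)$. Between two prunings there are $s-2K\ge\kappa^2K/2$ additions. Together they multiply $\|r_A\|$ by at most $e^{-\epsilon\kappa/4}$.

At a pruning, let $y$ be $z^A$ truncated to its $K$ largest entries. Since $z^*$ is $K$-sparse, $\|y-z^*\|\le2\|u\|$. The new residual has norm at most

$$\|x-Dy\|\le\|r^*\|+2\sqrt\kappa\,(\|r_A\|+\|r^*\|)\le6\sqrt\kappa\,\|r_A\|/\epsilon,$$

where we used $\|r_A\|>\epsilon\sqrt{\lambda K}$. For large $\kappa$ we have $6\sqrt\kappa\,e^{-\epsilon\kappa/4}/\epsilon\le1/2$. So $\|r_A\|$ at least halves from one pruning to the next, which gives the bound on the number of fits.

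*Accuracy.* If the first stopping rule applies, then

$$\|Du\|^2\le\big(\|r^*\|+\epsilon\sqrt{\lambda K}\big)^2\le\lambda(\rho+3\epsilon K).$$

If the second applies, then

$$\langle r_A,Du\rangle=\sum_{j\in S\setminus A}u_j\langle D_j,r_A\rangle\le\sqrt{\epsilon/\kappa}\,\|u\|\,\|r_A\|\le\sqrt\epsilon\,\|Du\|\,\|r_A\|.$$

This gives $\lambda\rho=\|r_A-Du\|^2\ge(1-\epsilon)\|Du\|^2$, and the same bound on $\|Du\|^2$ follows. In both cases

$$\|u\|^2\le\kappa\lambda(\rho+3\epsilon K)\le4\kappa\lambda K.$$

Each $j\in H\setminus S$ has $u_j^2>\epsilon^2\kappa\lambda$, so $|H|\le K+4K/\epsilon^2\le5\sqrt\kappa\,K$. Finally,

$$\|z^*_{S\setminus H}\|^2\le\big(\|u\|+\epsilon\sqrt{\kappa\lambda K}\big)^2\le\kappa\lambda(\rho+8\epsilon K).\qquad\blacksquare$$

### 5.9 Proof of Theorem 3

We first evaluate $B$. The function $u\kappa^{-u}$ has maximum $1/(e\ln\kappa)$, attained at $u=1/\ln\kappa$. For $u\le(\ln\kappa)^{-1/2}$ we have $e^{2\mathcal H(u)}=1+o(1)$. For larger $u$ we have $u\kappa^{-u}e^{2\mathcal H(u)}\le4e^{-\sqrt{\ln\kappa}}=o(1/\ln\kappa)$. Therefore

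$$B=(1+o(1))\frac{\kappa}{e\ln\kappa}. \tag{10}$$

Fix a global minimizer with support $S$ of size $k$, and put $T=S\setminus H$ and $t=|T|$. By Lemma 5, step 3 chooses $R_0=S\cap H$ with probability at least

$$B^{-(k-t)}(1+1/B)^{-|H|}\ge B^{t-k}e^{-5\sqrt\kappa K/B}. \tag{11}$$

Let $\ell=K-k+8\epsilon K$, and recall that $\rho\le K-k$. We claim that

$$\binom{t+\rho}{t}\prod_{j\in T}\frac{(z^*_j)^2}{\lambda}\le B^{t+\ell}. \tag{12}$$

This is trivial for $t=0$. For $t\ge1$, put $u=\ell/(t+\ell)$. By Lemma 5 and the inequality of arithmetic and geometric means, the product in (12) is at most $(\kappa\ell/t)^t$. The entropy bound for binomial coefficients, which is increasing in both $t$ and $K-k$, gives

$$\binom{t+\rho}{t}\le\binom{t+K-k}{t}\le e^{(t+\ell)\mathcal H(u)}.$$

The left side of (12) is thus at most

$$\Big[e^{\mathcal H(u)}\Big(\frac{\kappa u}{1-u}\Big)^{1-u}\Big]^{t+\ell}=\big[u\,\kappa^{1-u}e^{2\mathcal H(u)}\big]^{t+\ell}\le B^{t+\ell}.$$

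Since $K/K_0\le1/\kappa$, Lemma 3 applies with $\gamma=1-1/\kappa$ and $w_j=(z^*_j)^2/\lambda$. Combined with (11) and (12), it shows that $S$ is visited with probability at least

$$\Big(\frac{B^{1+8\epsilon}\,e^{5\sqrt\kappa/B}}{1-1/\kappa}\Big)^{-K}.$$

The expression in parentheses is $(1+o(1))B$, so (10) gives the first assertion.

For the converse, take the star instance with blocks of size $P$ and with

$$\omega=\frac P{\kappa-1}\le\frac1{\ln\kappa},\qquad m=\Big\lfloor\frac K{1+\omega}\Big\rfloor,\qquad \lambda=g_1,$$

and divide $D$ by $\sqrt\kappa$. By Lemma 4(a), the instance lies in $\mathcal C^+(K,\kappa)$ and has at least $P^m$ global minimizers. Since $P^\omega\le e$, we get $P^m\ge P^{(1-\omega)K-1}\ge P^{-1}(P/e)^K$. ∎

### 5.10 Proof of Theorem 4

Suppose that an algorithm runs in time $f(K)\kappa^{(1-\varepsilon)K}N^C$. Fix a positive rational square $\omega\le\varepsilon/4$ and a large integer $m$.

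Given a weighted graph on $P$ vertices, form the star instance with $m$ blocks, each a copy of the vertex set. For two atoms in different blocks, let the entry of $W$ be the weight of the corresponding edge. If the two vertices coincide or are not adjacent, use $m^2$ times one more than the largest absolute weight. Set the remaining entries to zero. If the graph has an $m$-clique, the $1$-balanced sets of least weight correspond to its minimum-weight $m$-cliques.

Apply Lemma 4(b) with $t=1$, a rational $\lambda$ just below $g_1$, and a small rational $c$. Then $L(z^*)\le\lambda K$ for $K=\lceil m(1+2\omega)\rceil$. The full Gram matrix has condition number less than $\kappa=2(1+P/\omega)$. After a rational rescaling, the instance lies in $\mathcal C^+(K,\kappa)$, and any global minimizer identifies a minimum-weight $m$-clique.

For fixed $m$ we have $N=O(P^3)$. The running time is therefore $O(P^a)$, where

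$$a\le(1-\varepsilon)\big(m(1+2\omega)+1\big)+3C\le(1-\varepsilon/2)m+3C+1.$$

For large $m$ this is less than $m-1$, which contradicts the hypothesis. ∎
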